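# The Index Dimension of Hypermodels for Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear hypermodel turns a random index of dimension $m$ into an approximate posterior sample. All of its samples are built from one set of random perturbations, and the actions they select determine the data on which it is next trained. We ask how long this can continue before the samples go wrong, and show that the answer is about $m^2$ periods. In a linear-Gaussian bandit with $d$ parameters, horizon $T$, and at most $K$ actions per period, an index of dimension $\sqrt T\,\mathrm{polylog}(KT)$ closely reproduces the action probabilities of exact Thompson sampling, however large $d$ is. With a slightly smaller index, the agent can erase its own uncertainty about a parameter while learning almost nothing about it, and then incur linear regret. This occurs with four actions per period, in a sequence fixed in advance. When action sets may depend on the past, the required index dimension is $\min\{d,\sqrt T\}$, up to logarithmic factors. The previous guarantee required order $d\log T$.

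## 1 Introduction

An agent that explores by Thompson sampling (TS) needs a new posterior sample in every period. It can produce one by perturbing its prior and its data and fitting a model from scratch, but this is expensive. Dwaracherla et al. (2020) propose to train a single *hypermodel* instead. Each data point is assigned a random $m$-dimensional vector once, and an index $z$ specifies a linear combination of its entries. The hypermodel maps $z$ to a base model fitted to the correspondingly perturbed data.

Part of the appeal is that a hypermodel offers a continuum of samples, while an ensemble offers only as many as it has members. But these samples share their underlying randomness. Each action reveals a little about the perturbations and is then added to the training set, so the data gradually become correlated with the perturbations. In this paper, we ask whether a hypermodel wears out with use.

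We answer three questions.

**Q: How many samples can a hypermodel supply?**
**A: About $m^2$.** For nearly this many periods, each action is selected with almost the probability that exact TS would assign to it. The guarantee is independent of the size of the base model and polylogarithmic in the number of actions.

**Q: How large an index suffices for low regret?**
**A: About $\min\{d,\sqrt T\}$.** With such an index, the agent attains the standard Bayesian regret bound of exact TS. It need not inflate or redraw its perturbations.

**Q: Would a smaller index do?**
**A: No.** Below this threshold, up to logarithmic factors, there are problems on which regret is linear.

The closest earlier result is that of Li et al. (2025). They show that a linear hypermodel with $m$ of order $d\log T$ tracks the entire posterior covariance, and they derive frequentist regret bounds for an agent with inflated variance. That approach cannot reach $m<d$, where the hypermodel's covariance is singular. In tabular problems a logarithmic index suffices (Li et al., 2024). Our lower bound shows that this does not extend to linear base models.

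For ensembles, Qin et al. (2022) obtain Bayesian guarantees with a size that grows linearly in $KT$. Frequentist guarantees are known for size $d\log T$ (Janz et al., 2024; 2026), and for size $d\log d+d\log\log T$ if perturbations are redrawn (Hwang and Oh, 2026). Janz et al. (2026) also show that size $d/2$ fails when the action set is the whole unit ball, because the agent then stays in the span of its initial models.

Quadratic thresholds are familiar from adaptive data analysis and sketching. There they are attained through privacy mechanisms (Hassidim et al., 2020), or through subsampling at a cost polynomial in the number of possible answers (Blanc, 2023). Quadratic attacks on norm sketches are given by Ahmadian et al. (2025) and Cohen and Stemmer (2026). Our lower bound borrows an idea from such attacks, including that of Ben-Eliezer et al. (2020): combine many fresh coordinates, with signs that are correlated with the sketch. In our construction, TS supplies those signs itself.

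## 2 Hypermodel Training and Exploration

### 2.1 Bandit Problem

Let $\theta^*\sim N(0,I_d)$. In each period $t=0,\dots,T-1$, the agent is offered a set $\mathcal X_t$ of at most $K$ vectors in the unit ball of $\mathbb R^d$. It selects $X_t\in\mathcal X_t$ and observes $Y_{t+1}=X_t^\top\theta^*+W_{t+1}$, with independent $N(0,1)$ noise. The set $\mathcal X_t$ may depend on earlier actions and rewards and on independent randomness. We measure performance by
$$\mathrm{Regret}(T)=\mathbb E\sum_{t<T}\Big(\max_{x\in\mathcal X_t}x^\top\theta^*-X_t^\top\theta^*\Big).$$
Throughout, $K,T\ge2$, and $C,c$ denote positive absolute constants that may change from line to line.

### 2.2 Hypermodel Training

We use the perturbed loss of Dwaracherla et al. (2020, Section 2.1) in its spherical normalization. The index $z$ is uniform on the unit sphere of $\mathbb R^m$. The prior matrix $B\in\mathbb R^{d\times m}$ and the perturbation vectors $A_s\in\mathbb R^m$ have independent $N(0,1)$ entries. At time $t$, the hypermodel minimizes
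$$\mathbb E_z\Big[\sum_{s<t}\big(Y_{s+1}+A_s^\top z-X_s^\top g(z)\big)^2+\|g(z)-Bz\|^2\Big].$$
We assume exact minimization. The minimizer is the linear hypermodel $g_t(z)=\mu_t+M_tz$, where
$$\Sigma_t=\Big(I+\sum_{s<t}X_sX_s^\top\Big)^{-1},\qquad \mu_t=\Sigma_t\sum_{s<t}X_sY_{s+1},\qquad M_t=\Sigma_t\Big(B+\sum_{s<t}X_sA_s^\top\Big).$$

### 2.3 Thompson Sampling

*Hypermodel TS* draws a new index $z_t$ and selects the action that maximizes $x^\top g_t(z_t)$, breaking ties in a fixed order. *Exact TS* uses a draw from the posterior $N(\mu_t,\Sigma_t)$ in place of $g_t(z_t)$. A standard argument in the manner of Russo and Van Roy (2014), recalled in Appendix B, shows that exact TS satisfies
$$\mathrm{Regret}(T)\le C\sqrt{dT\log K\,\log(1+T/d)}.\tag{1}$$

## 3 How Many Samples Can a Hypermodel Supply?

Our first result concerns any procedure that reuses Gaussian perturbations through an index. Let $\Xi$ be an $n\times m$ matrix of independent standard Gaussians, drawn once. In period $t$, an analyst chooses a Borel map $\phi_t:\mathbb R^n\to\{1,\dots,K\}$ and receives the answer $\phi_t(\Xi z_t)$, where $z_t$ is a new index. The map may depend on earlier answers and on randomness independent of $\Xi$ and the indices. Define
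$$p_t(a)=\mathbb P_z\big(\phi_t(\Xi z)=a\big),\qquad p_t^*(a)=\mathbb P_{Z\sim N(0,I_n)}\big(\phi_t(Z)=a\big),$$
with $\Xi$ and $\phi_t$ held fixed. Thus $p_t$ is the actual distribution of the answer, and $p_t^*$ is its distribution under fresh perturbations.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$, and suppose that*
$$m\ge C\Big(\frac{\sqrt T}{\epsilon}+\frac1{\epsilon^2}\Big)\log^6\frac{KT}{\epsilon\delta}.$$
*For every $n$ and every analyst, with probability at least $1-\delta$,*
$$|p_t(a)-p_t^*(a)|\le\epsilon\,p_t^*(a)+\delta\qquad\text{for all }t<T\text{ and all }a.\tag{2}$$

The proof is in Appendix A. To apply the theorem to hypermodel TS, stack $B$ and the rows $A_0^\top,\dots,A_{T-1}^\top$ into $\Xi$. Then $M_t=P_t\Xi$, where
$$P_t=\Sigma_t[\,I,X_0,\dots,X_{t-1},0,\dots,0\,],\qquad P_tP_t^\top=\Sigma_t.$$
Let $\phi_t(y)$ identify the action that maximizes $x^\top(\mu_t+P_ty)$, and regard the environment as the analyst's randomness. Then $p_t$ and $p_t^*$ are the action distributions of hypermodel TS and exact TS on the same history.

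The error in (2) is relative, apart from a term that can be made polynomially small at logarithmic cost. Even an action that is unlikely to be optimal is therefore explored at the right rate. No ensemble with fewer than $K$ members has this property. For example, with $K$ equally spaced actions on a circle, exact TS initially gives each action probability $1/K$, while such an ensemble gives some action probability zero.

Linearity of the base model is inessential here. The theorem applies whenever the sampled base model is a measurable function of the data and $\Xi z$. This includes a neural network base model whose hypermodel minimizes the perturbed loss separately at each index. In that case, $p_t^*$ describes an agent that refits its network to newly perturbed data in every period.

## 4 How Large an Index Suffices for Low Regret?

**Theorem 2.** *If $m\ge C\min\{d,\sqrt T\}\log^6(KT)$, then hypermodel TS satisfies*
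$$\mathrm{Regret}(T)\le C\sqrt{dT\log K\,\log(1+T/d)}.$$

The proof is in Appendix B. The case $d\le\sqrt T$ builds on covariance tracking as in Li et al. (2025), with an additional argument that removes the need for inflation in the Bayesian setting.

The case $d>\sqrt T$ follows from Theorem 1. Suppose, for instance, that $d=T^{0.9}$ and $K$ is polynomial in $T$. Then an index of dimension roughly $d^{5/9}$ suffices. At every time, the hypermodel assigns zero variance to a subspace of dimension $(1-o(1))d$. Nevertheless, the interaction does not reveal enough about that subspace for any choice of action sets to exploit it.

## 5 Would a Smaller Index Do?

Only $KT$ actions are ever offered. The Johnson–Lindenstrauss lemma might therefore suggest that $m$ of order $\log(KT)$ preserves all the variances that matter. The next result shows that this fails, even if the action sets are chosen before the interaction begins.

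**Theorem 3.** *Hypermodel TS has $\mathrm{Regret}(T)\ge cT$ on some problem with $K=4$ in each of the following cases.*

*(a) $m\le c\min\{d/\log^2T,\ \sqrt T/\log T\}$, with action sets that depend on earlier actions.*

*(b) $m\le c\sqrt{\min\{d,T\}}/\log T$, with a deterministic sequence of action sets.*

*These problems use only $O(m\log^2T)$ and $O(m^2\log^2T)$ coordinates, respectively.*

The proof is in Appendix C. By (1), exact TS has regret $O(T^{3/4}\log T)$ on the first problem and $O(m\sqrt T\log^{3/2}T)$ on the second. Part (a) shows that Theorem 2, and the dependence on $T$ in Theorem 1, are sharp up to logarithmic factors.

The mechanism in (b) is simple. In period $i$, offer four actions proportional to $\pm e_i\pm\eta e_0$, with $\eta$ small. Each of them is almost uninformative about $\theta_0^*$. Both signs are chosen using the same index, so their product is correlated with the inner product of rows $i$ and $0$ of $M_t$. Training on the chosen action then subtracts a small signed multiple of row $i$ from row $0$, and the sign is biased toward shortening row $0$. After somewhat more than $m^2$ periods, the hypermodel is nearly certain about $\theta_0^*$, although the posterior variance is still close to one. When $e_0$ is finally offered, the agent may never try it.

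## 6 Conclusion

A hypermodel with an $m$-dimensional index supports about $m^2$ periods of Thompson sampling, regardless of the size of its base model. Beyond that point, the feedback between action selection and training can destroy its uncertainty estimates, unless the index is nearly as large as the base model. This determines the worst-case index dimension up to logarithmic factors.

We have not optimized those factors. We have also not analyzed stochastic gradient training or the alternative normalization with a Gaussian index. For action sets fixed in advance and $T\gg d$, our bounds leave a gap between $\sqrt d$ and $\min\{d,\sqrt T\}$. For a single unchanging action set, Theorems 1 and 2 apply, but we do not have a matching lower bound.

## A Reusing Gaussian Perturbations

We first show that, outside a very small set of matrices, the probability of each answer is close to a slowly varying function of $\Xi$. We then show that answers with slowly varying probabilities cannot steer the analyst toward such a small set. The first step uses hypercontractivity to control averages over a random subspace, an idea from Klartag and Regev (2011). The second is a tail version of bounding mutual information by Fisher information through a log-Sobolev inequality, as in Aras et al. (2019).

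Write $\gamma$ for the standard Gaussian measure on vectors or matrices, and $\|\cdot\|_q$ for its $L^q$ norm. Distances between matrices are Frobenius distances. Let
$$U_\rho f(y)=\mathbb Ef\big(\rho y+\sqrt{1-\rho^2}Z\big),\qquad Rf(\Xi)=\mathbb E_zf(\Xi z),$$
where $Z\sim\gamma$. The operator $U_\rho$ multiplies the degree-$j$ Hermite component $f_j$ by $\rho^j$. Since $\|z\|=1$, we have $U_\rho R=RU_\rho$. We use five published facts.

**(F1)** For $\rho\in[0,1]$, $\|U_\rho f\|_2\le\|f\|_{1+\rho^2}$. A polynomial of degree at most $k$ satisfies $\|f\|_q\le q^{k/2}\|f\|_2$ for $q\ge2$ (Nelson, 1973).

**(F2)** Under $\gamma$, $\mathbb E[\psi^2\log(\psi^2/\mathbb E\psi^2)]\le2\mathbb E\|\nabla\psi\|^2$ (Gross, 1975).

**(F3)** Let $Z_1,\dots,Z_q$ be jointly Gaussian standard vectors with $\mathrm{Cov}(Z_i,Z_j)=G_{ij}I$ and $G\preceq2I$. Then $\mathbb E\prod_i|f(Z_i)|\le\|f\|_2^q$ (Chen et al., 2015, Theorem 1).

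**(F4)** Let $G$ be the Gram matrix of $q$ independent indices. If $\lambda\in(0,1]$ and $m\lambda^2\ge Cq$, then $\mathbb P(\|G-I\|_{\rm op}>\lambda)\le e^{-cm\lambda^2}$ (Vershynin, 2012, Theorem 5.58).

**(F5)** A sum $S$ of $T$ Euclidean martingale differences, each of norm at most $\Lambda$, satisfies $\mathbb P(\|S\|^2>s)\le2e^{-s/(2T\Lambda^2)}$ (Pinelis, 1994, Theorem 3.5).

**Lemma 1.** *Let $q\ge2$ be even, $\lambda\in(0,1]$, and $m\lambda^2\ge Cq$. For every $f\in L^q(\gamma)$,*
$$\|Rf\|_q\le\|U_{\sqrt\lambda}f\|_2+e^{-cm\lambda^2/q}\|f\|_q.$$

**Proof of Lemma 1:** We have $\mathbb E(Rf)^q=\mathbb E\prod_{i\le q}f(\Xi z_i)$ for independent indices $z_i$. Condition on the indices, and let $G$ be their Gram matrix. The vectors $\Xi z_i$ are then standard Gaussian with cross-covariances $G_{ij}I$.

If $\|G-I\|_{\rm op}\le\lambda$, then $G'=I+(G-I)/\lambda$ has unit diagonal and satisfies $0\preceq G'\preceq2I$. We can realize the vectors as $\sqrt\lambda Z_i'+\sqrt{1-\lambda}Z_i$, where the $Z_i'$ have cross-covariances $G_{ij}'I$ and the $Z_i$ are independent. Integrating out the $Z_i$ and applying (F3) bounds the conditional expectation by $\|U_{\sqrt\lambda}f\|_2^q$.

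For all other $G$, Hölder's inequality gives the bound $\|f\|_q^q$. Apply (F4) and take $q$th roots. **q.e.d.**

**Lemma 2.** *Let $k\ge2$ be an integer, $q\ge2$ be even, $e^{-k}\le\epsilon\le1$, and $m\ge Cqk^3\log(q)/\epsilon^2$. For every Borel set $S\subset\mathbb R^n$ with $\gamma(S)=p$, there is a function $u$ of $\Xi$ such that*
$$|u-p|\le\frac{\epsilon p}2,\qquad \mathrm{Lip}(u)\le\frac{k\epsilon p}{\sqrt q},\qquad \gamma\big(|R1_S-u|>6e^{-k}\big)\le2e^{-q}.$$

**Proof of Lemma 2:** Put $\lambda=\epsilon/(300k)$. For large enough $C$, Lemma 1 gives
$$\|Rh\|_q\le\|U_{\sqrt\lambda}h\|_2+(e^6q)^{-k}\|h\|_q\qquad\text{for all }h\in L^q(\gamma).\tag{3}$$
Let $f(y)=(1_S(y)+1_S(-y))/2$. Then $Rf=R1_S$, $0\le f\le1$, $f_0=p$, and $f_1=0$.

If $p<e^{-2k}$, then (3) gives $\|Rf\|_q\le2e^{-k}$, and $u=p$ works by Markov's inequality. Assume from now on that $p\ge e^{-2k}$.

*High degrees.* Let $r=f-\sum_{j\le k}f_j$. Then $\|U_{\sqrt\lambda}r\|_2\le\lambda^{k/2}\le e^{-k}$, and $\|r\|_q\le1+q^{k/2}$ by (F1). Hence $\|Rr\|_q\le2e^{-k}$, and
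$$\gamma(|Rr|>6e^{-k})\le e^{-q}.\tag{4}$$

*Low degrees.* Let $F=\sum_{j=2}^kRf_j$, so that $Rf=p+F+Rr$. The function $F$ is a polynomial of degree at most $k$. Moreover, $F=U_{1/2}Rh$ for $h=\sum_{j=2}^k2^jf_j$. Since $4\lambda k\le1$, (F1) gives
$$\|U_{\sqrt\lambda}h\|_2\le4\lambda k\,\|U_{1/\sqrt k}f\|_2\le4\lambda k\,p^{k/(k+1)}\le4e^2\lambda kp\le\frac{\epsilon p}{10}.$$
Also, $(e^6q)^{-k}\|h\|_q\le(e^6q)^{-k}2^kq^{k/2}\le e^{-5k}\le\epsilon p/50$. Thus $\|Rh\|_q\le\epsilon p/8$.

*A bound on balls.* We use the argument behind the Harnack inequality of Wang (1997). For $\|H\|\le\sqrt q$, a Gaussian shift gives
$$F(\Xi+H)=\mathbb E_Z\Big[Rh\big(\tfrac12\Xi+\tfrac{\sqrt3}2Z\big)\exp\big(\langle Z,H\rangle/\sqrt3-\|H\|^2/6\big)\Big].$$
The exponential has $L^{q/(q-1)}$ norm $\exp(\|H\|^2/(6(q-1)))\le e^{1/3}$. By Hölder's inequality,
$$F^*(\Xi):=\sup_{\|H\|\le\sqrt q}|F(\Xi+H)|\le e^{1/3}\big(U_{1/2}|Rh|^q(\Xi)\big)^{1/q}.$$
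Hence $\|F^*\|_q\le e^{1/3}\epsilon p/8$. The set $\mathcal G=\{F^*\le\epsilon p/2\}$ therefore has complement of measure at most $(e^{1/3}/4)^q\le e^{-q}$.

*Lipschitz extension.* We claim that $F$ is $k\epsilon p/\sqrt q$-Lipschitz on $\mathcal G$. For two points at distance at least $\sqrt q/2$, this follows from $|F|\le\epsilon p/2$ and $k\ge2$.

For closer points, restrict $F$ to the line through them, centered at one of the points. This is a polynomial of degree at most $k$, bounded by $\epsilon p/2$ on $[-\sqrt q,\sqrt q]$. Bernstein's polynomial inequality bounds its derivative at $s$ by $k\epsilon p/(2\sqrt{q-s^2})$. For $|s|\le\sqrt q/2$, this proves the claim.

Extend $F|_{\mathcal G}$ to all matrices with the same Lipschitz constant, clip it to $[-\epsilon p/2,\epsilon p/2]$, and add $p$. The resulting function $u$ satisfies $Rf-u=Rr$ on $\mathcal G$. Now apply (4). **q.e.d.**

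**Lemma 3.** *Given $\Xi\sim\gamma$, let $T$ answers be drawn sequentially from a finite set. Suppose that each conditional answer probability, as a function of $\Xi$, either vanishes identically or has a $\Lambda$-Lipschitz logarithm, where $\Lambda>0$. Let $H$ be the resulting transcript. If $\gamma(E_h)\le b$ for every possible transcript $h$, then for every integer $k\ge2$,*
$$\mathbb P(\Xi\in E_H)\le e^{-k}+b\exp(k+50kT\Lambda^2).$$

**Proof of Lemma 3:** Define
$$w_h(\Xi)=\frac{\mathbb P(H=h\mid\Xi)}{\mathbb P(H=h)},\qquad \alpha_j=\mathbb P(\log w_H(\Xi)>j),\qquad v=T\Lambda^2.$$
The score $S=\nabla\log w_H(\Xi)$ is the sum of the gradients of the $T$ conditional log probabilities. For almost every $\Xi$, these are martingale differences of norm at most $\Lambda$, because the probabilities at each step sum to one. By (F5), any event $D$ of probability $\alpha$ satisfies
$$\mathbb E[\|S\|^21_D]\le\int_0^\infty\min\{\alpha,2e^{-s/(2v)}\}\,ds=2v\alpha\log(2e/\alpha).\tag{5}$$

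Fix a real $j>0$, and let $\psi=\sqrt{w_h}\min\{1,(\log w_h-j)_+\}$. Since $\mathbb E_\gamma w_h=1$, we have $\gamma(\psi\ne0)\le e^{-j}$. By Jensen's inequality, the left side of (F2) is then at least $j\,\mathbb E_\gamma\psi^2$. Moreover, almost everywhere,
$$\psi^2\ge w_h1\{\log w_h>j+1\},\qquad \|\nabla\psi\|^2\le\tfrac94w_h\|\nabla\log w_h\|^2\,1\{\log w_h>j\}.$$
Multiply (F2) by $\mathbb P(H=h)$, sum over $h$, and apply (5). This gives
$$j\alpha_{j+1}\le9v\alpha_j\log(2e/\alpha_j).$$
If $j\ge50kv$ and $\alpha_j>e^{-k}$, the logarithm is at most $2k$, so $\alpha_{j+1}\le\alpha_j/e$. Consequently, $\alpha_J\le e^{-k}$ for $J=50kv+k$. Finally,
$$\mathbb P(\Xi\in E_H,\ \log w_H\le J)\le\sum_h\mathbb P(H=h)\,e^J\gamma(E_h)\le be^J.$$
**q.e.d.**

**Proof of Theorem 1:** Condition on the analyst's randomness, so that each query is determined by the preceding answers. Let $k=\lceil\log(8KT/(\epsilon\delta))\rceil$, and let $q$ be the least even integer with
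$$q\ge3k+30k^{3/2}\epsilon\sqrt T.$$
Since $\log q\le Ck$, the hypothesis on $m$ implies that of Lemma 2.

At each possible history, with query $\phi$, apply Lemma 2 to the sets $\phi^{-1}(a)$. This yields functions $u_a$ and an *exceptional set* of measure at most $2Ke^{-q}$. Outside that set, the true answer probabilities satisfy $|p(a)-u_a|\le6e^{-k}$ for all $a$.

Define a surrogate process that answers $a$ with probability $\tilde p(a)=u_a/\sum_{a'}u_{a'}$. We have $u_a\ge p^*(a)/2$ and $\sum_au_a\ge1/2$. So each $\tilde p(a)$ either vanishes identically or has a $\Lambda$-Lipschitz logarithm, with $\Lambda=4k\epsilon/\sqrt q$. Outside the exceptional set, $|\sum_au_a-1|\le6Ke^{-k}$, and hence $p$ and $\tilde p$ are within total variation distance $6Ke^{-k}$.

Let $E_h$ be the union of the exceptional sets along the transcript $h$. Then
$$\gamma(E_h)\le2KTe^{-q}\le e^{k-q},\qquad 50kT\Lambda^2=\frac{800k^3\epsilon^2T}q\le q-3k.$$
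By Lemma 3, the surrogate transcript $\tilde H$ satisfies $\mathbb P(\Xi\in E_{\tilde H})\le2e^{-k}$.

Given $\Xi$, couple the true and surrogate processes maximally for as long as they agree. The probability that they first separate at a history whose exceptional set does not contain $\Xi$ is at most $6KTe^{-k}$. Thus, except with probability $(2+6KT)e^{-k}\le\delta$, the transcripts agree and $\Xi$ avoids every exceptional set along them. On that event,
$$|p_t(a)-p_t^*(a)|\le\epsilon p_t^*(a)/2+6e^{-k}$$
for all $t$ and $a$, which implies (2). **q.e.d.**

## B Regret Analysis

**Proof of Theorem 2:** Set $\delta=(KT)^{-4}$. Let $\mathbb E_t$ condition on $\Xi$, the earlier indices and observations, and the action sets up to time $t$. Under this conditioning, $\theta^*\sim N(\mu_t,\Sigma_t)$, independently of $z_t$. Define
$$\sigma_t^2(x)=x^\top\Sigma_tx,\qquad s_t^2=\mathbb E_t\sigma_t^2(X_t),$$
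$$r_t(x)=\mathbb E_t\max_{x'\in\mathcal X_t}(x'-x)^\top\theta^*\ge0,\qquad \Delta_t=\mathbb E_tr_t(X_t).$$
The determinant identity gives $\sum_t\sigma_t^2(X_t)\le2\log\det\Sigma_T^{-1}\le2d\log(1+T/d)$. By Cauchy–Schwarz, it suffices to prove
$$\Delta_t\le Cs_t\sqrt{\log K}\tag{6}$$
up to errors whose expectations sum to $O(1)$.

We have $\max_xr_t(x)\le2\|\mu_t\|+\sqrt{2\log K}$ and $\mathbb E\|\mu_t\|^2=\mathbb E\,\mathrm{tr}(I-\Sigma_t)\le T$. Thus $\mathbb E\max_xr_t(x)^2\le CKT$, and we may discard an event of probability $\delta$ in each period.

We also use the following observation. Suppose that each $G_x$ is centered and sub-Gaussian with variance proxy $2\sigma_t^2(x)$. Then $\mathbb E_t\max_x(G_x/\sigma_t(x))^2\le C\log K$, with $0/0=0$. So any random action $X$ satisfies
$$\mathbb E_tG_X\le C\sqrt{\log K\cdot\mathbb E_t\sigma_t^2(X)}.\tag{7}$$

*Case 1: $d>\sqrt T$.* The optimal action $X^*$ has conditional law $p_t^*$. By (7),
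$$\sum_xp_t^*(x)r_t(x)=\mathbb E_t[X^{*\top}(\theta^*-\mu_t)]\le C\Big(\log K\sum_xp_t^*(x)\sigma_t^2(x)\Big)^{1/2}.$$
For exact TS this is (6), which proves (1). For hypermodel TS, Theorem 1 with $\epsilon=1/2$ gives $p_t\le\frac32p_t^*+\delta$ and $p_t^*\le2p_t+2\delta$. Hence
$$\Delta_t\le C\sqrt{(s_t^2+K\delta)\log K}+K\delta\max_xr_t(x),$$
as required.

*Case 2: $d\le\sqrt T$.* Put $\ell=\log(1/\delta)$ and $\lambda=1/(2\ell)$, so that $m\lambda^2\ge Cd\ell$. We first show that, with probability at least $1-\delta$,
$$(1-\lambda)\Sigma_t\preceq M_tM_t^\top/m\preceq(1+\lambda)\Sigma_t\qquad\text{for all }t<T.\tag{8}$$
Let $V_t=\Sigma_t^{-1}$ and $S_t=V_tM_t$. For a fixed unit vector $v$, the process $S_t^\top v$ is a sum of standard Gaussian vectors with predictable scalar coefficients. It can therefore be realized as $\beta(v^\top V_tv)$, for a standard Brownian motion $\beta$ in $\mathbb R^m$ (Janz et al., 2026).

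The process $\|\beta(s)\|^2-ms$ is a martingale. Apply Doob's inequality and the chi-squared Chernoff bound on each dyadic subinterval of $[1,T]$. Except with probability $Ce^{-cm\lambda^2}\log T$, the matrices $D_t=S_tS_t^\top/m-V_t$ all satisfy $|v^\top D_tv|\le\frac\lambda2v^\top V_tv$.

Take a union bound over a $1/(6T)$-net of the sphere with at most $(18T)^d$ points. Since $I\preceq V_t\preceq TI$, we get $\|D_t\|_{\rm op}\le\lambda T$. Every unit vector then satisfies $|v^\top D_tv|\le\frac\lambda2v^\top V_tv+\frac\lambda2\le\lambda v^\top V_tv$. This proves (8).

Now fix a period in which (8) holds, work conditionally, and drop the subscript $t$. Let $x_0$ maximize $x^\top\mu$, let $G\sim N(0,\Sigma)$, and define
$$h(\theta)=\max_x(x-x_0)^\top\theta,\qquad \psi^*=\mathbb Eh(\mu+G),\qquad \psi=\mathbb Eh(\mu+Mz).$$
From the definitions,
$$\Delta=\psi^*-\psi+\mathbb E[X^\top Mz],\qquad 0\le\psi\le\mathbb E[X^\top Mz].$$
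By (7) and (8), $\mathbb E[X^\top Mz]\le Cs\sqrt{\log K}$. It therefore suffices to prove
$$\psi^*\le e\psi+CK\delta\sqrt\ell.\tag{9}$$

For a convex set $D$ of positive volume, let $u(\tau,y)=\mathbb P(y+\sqrt\tau Z\in D)$, with $Z\sim\gamma$. This function solves the heat equation and is log-concave in $y$, by Prékopa's theorem. Hence
$$\partial_\tau\log u\le\tfrac12\|\nabla\log u\|^2=\frac{\|\mathbb E[Z\mid y+\sqrt\tau Z\in D]\|^2}{2\tau}\le\frac{\log(1/u)}\tau.$$
The last step follows from Jensen's inequality and the Gaussian moment generating function. So $\tau\log u$ is nonincreasing in $\tau$. For $\tau=1-1/\ell$, this gives
$$u(1,y)\le u(\tau,y)^\tau\le e\big(u(\tau,y)+\delta\big).$$

Each set $\{h>a\}$ is a disjoint union of at most $K$ convex sets, one for each maximizing action. After a linear change of variables, we obtain
$$\mathbb P(h(\mu+G)>a)\le e\,\mathbb P(h(\mu+\sqrt\tau G)>a)+eK\delta.$$
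The left side is also at most $Ke^{-a^2/8}$. Integrate the first bound over $0\le a\le\sqrt{8\ell}$ and the second over larger $a$. This yields
$$\psi^*\le e\,\mathbb Eh(\mu+\sqrt\tau G)+CK\delta\sqrt\ell.$$

Finally, take $Z\sim N(0,I_m)$, $z=Z/\|Z\|$, and $\kappa=\|Z\|\sqrt{\tau/((1-\lambda)m)}$. The vector $\kappa Mz$ is Gaussian with covariance at least $\tau\Sigma$. By convexity, $\mathbb Eh(\mu+\sqrt\tau G)\le\mathbb Eh(\mu+\kappa Mz)$.

The variable $\kappa$ is independent of $z$, with $\mathbb E\kappa^2\le1-\lambda$ and $\mathbb P(\kappa>1)\le e^{-cm\lambda^2}\le\delta^2$. The function $a\mapsto\mathbb E_zh(\mu+aMz)$ is even and convex, hence nondecreasing for $a\ge0$, and it is at most $Ca\sqrt{\log K}$ there. Therefore $\mathbb Eh(\mu+\kappa Mz)\le\psi+C\delta\sqrt{\log K}$, which proves (9). **q.e.d.**

## C Collapse of Uncertainty

**Proof of Theorem 3:** We treat both cases together. Let $r=m$ in case (a) and $r=1$ in case (b). For a large absolute constant $L$, set
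$$N=\Big\lceil\frac{Lm^2\log^2T}r\Big\rceil,\qquad \omega=\Big(\frac{m^2}{Nr}\Big)^{1/4}\le\frac{L^{-1/4}}{\sqrt{\log T}},\qquad \kappa=\frac\omega{\sqrt N}.$$
We choose the constant $c$ after $L$. For small enough $c$, the hypotheses imply that $T$ is large, $\omega\le1/15$, $N+2\le d$, and $N(r+1)\le T/4$. We use coordinate vectors $e_0,e_1,\dots,e_N$ and $e_\star$.

*The stages.* The problem begins with stages $i=1,2,\dots$, defined as follows.

- In case (b), stage $i$ is one period with action set $\{(\pm e_i\pm5\kappa e_0)/2\}$. Let $s_i$ be the product of the two chosen signs.
- In case (a), stage $i$ starts with $r$ probing periods, each with action set $\{\zeta(\pm e_i\pm e_0)\}$, where $\zeta>0$ is small. Let $s_i$ be the sum of the $r$ sign products, divided by $\sqrt r$. The stage ends with a period whose only action is $(e_i+5\kappa s_ie_0)/2$.

Since $|s_i|\le\sqrt r\le\sqrt N$, all actions lie in the unit ball. For now, we analyze case (a) in the limit $\zeta=0$, where a probe reveals the signs of the two sampled coordinates and leaves the hypermodel unchanged.

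In both cases, the only update in stage $i$ then comes from the action $\pm(e_i+5\kappa s_ie_0)/2$. We absorb its overall sign into that period's noise $W$ and perturbation $A$, which are fresh and symmetric.

After stage $i$, let $v_i\le1$ be the posterior variance of $\theta_0^*$. Write coordinate $0$ of the hypermodel as $v_i(\nu_i+y_i^\top z)$, and let $b_i$ denote row $i$ of $B$. Initially, $v_0=1$, $\nu_0=0$, and $y_0=b_0$.

Coordinate $i$ is untouched before stage $i$. So twice the reward in that stage is an observation of $5\kappa s_i\theta_0^*$ with independent noise $\theta_i^*+2W$, of variance $5$. The updates are therefore
$$\begin{aligned}
v_i^{-1}&=v_{i-1}^{-1}+5\kappa^2s_i^2,\\
\nu_i&=\nu_{i-1}+\kappa s_i(5\kappa s_i\theta_0^*+\theta_i^*+2W),\\
y_i&=y_{i-1}+\kappa s_i(2A-b_i).
\end{aligned}\tag{10}$$

*Drift.* Let $\rho_i=\|y_i\|/\sqrt m$. Condition on $\theta_0^*$ and on all variables used in earlier stages. These are independent of $b=b_i$. Abbreviate $(\nu,y,\rho)=(\nu_{i-1},y_{i-1},\rho_{i-1})$, and put $\varphi(z)=\mathrm{sign}(\nu+y^\top z)$. Then
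$$s_i=r^{-1/2}\sum_{j\le r}\mathrm{sign}(b^\top z_j)\,\varphi(z_j)$$
for independent indices $z_j$.

For a unit vector $z$, we have $\mathbb E_b[\mathrm{sign}(b^\top z)\,b]=\sqrt{2/\pi}\,z$. By symmetry of $z$, we also have $\mathbb E|\nu+y^\top z|\ge\mathbb E|y^\top z|\ge\sqrt{2/\pi}\,\rho$. Consequently,
$$\mathbb E[s_i\,b^\top y]=\sqrt{2r/\pi}\;\mathbb E[\varphi(z)\,y^\top z]\ge\sqrt r\,(\rho/2-|\nu|).\tag{11}$$

Next, let $z,z'$ be independent indices. The Gaussian sign identity and the bound $|\arcsin a-a|\le a^2$ give
$$\begin{aligned}
\mathbb Es_i^2&=1+(r-1)\,\mathbb E\big[\tfrac2\pi\arcsin(z^\top z')\,\varphi(z)\varphi(z')\big]\\
&\le1+r\big(\|\mathbb E[z\varphi(z)]\|^2+\mathbb E(z^\top z')^2\big)\le1+2r/m\le3.
\end{aligned}\tag{12}$$
Since $s_i$ depends on $b$ only through its direction, $\mathbb E\|s_i(2A-b)\|^2=5m\,\mathbb Es_i^2\le15m$. Combining this with (10) and (11), and removing the conditioning, gives
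$$\mathbb E\rho_i^2-\mathbb E\rho_{i-1}^2\le-\frac{\kappa\sqrt r}m\,\mathbb E\big[\rho_{i-1}-2|\nu_{i-1}|\big]+15\kappa^2.$$
Summing over $i\le N$ and using $\mathbb E\rho_0^2=1$, we get
$$\frac1N\sum_{i<N}\mathbb E\big[\rho_i-2|\nu_i|\big]\le\frac m{\kappa N\sqrt r}(1+15\kappa^2N)=\omega(1+15\omega^2)\le2\omega.$$

By (10) and (12), $\nu_i$ is the sum of $5\kappa^2\theta_0^*\sum_{j\le i}s_j^2$ and a martingale with second moment at most $15\kappa^2N$. Hence $\mathbb E|\nu_i|\le15\omega^2+\sqrt{15}\,\omega\le5\omega$. It follows that some deterministic $n<N$ satisfies
$$\mathbb E\big[\rho_n+|\nu_n|\big]\le17\omega.\tag{13}$$
We run exactly $n$ stages. Note that $\mathbb Ev_n^{-1}\le1+15\omega^2$, so the true posterior variance has barely changed.

*The test.* After these stages, offer only $e_\star$ for $\lceil T/4\rceil$ periods. In each remaining period, offer $\{e_0,e_\star\}$. There are at least $T/3$ such test periods.

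Consider the run in which $e_\star$ is played throughout the test, using the same random variables. Playing $e_\star$ leaves coordinate $0$ of the hypermodel unchanged. Except with probability $2/T$, all test indices satisfy $|y_n^\top z_t|\le2\rho_n\sqrt{\log T}$. By (13) and Markov's inequality, every sampled value of $e_0$ is therefore below $1/2$, except with probability $2/T+68L^{-1/4}$.

After $j$ plays of $e_\star$, its sampled value differs from $\theta_\star^*$ by an $N(0,2/(1+j))$ variable. Except with probability $2Te^{-T/64}$, this difference is less than $1/2$ in absolute value throughout the test.

The event $\{\theta_0^*>3,\ 1<\theta_\star^*<2\}$ has an absolute probability $p_0>0$. Choose $L$ and then $c$ so that the failure probabilities above total at most $p_0/2$. With probability at least $p_0/2$, this event occurs and every test sample strictly prefers $e_\star$. By induction, the actual agent then plays $e_\star$ throughout the test and loses at least one in each test period. This proves (b).

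For (a), it remains to take $\zeta>0$. Use the same random variables for every $\zeta$. In the limiting run, the finitely many sampled coordinates that determine the probe signs are almost surely nonzero. Given the earlier choices, the hypermodel is continuous in $\zeta$. So, almost surely on the event just described, the agent makes the same choices as in the limiting run for all sufficiently small $\zeta$. By Fatou's lemma, there is a deterministic $\zeta>0$ for which it loses at least $T/3$ with probability at least $p_0/4$. **q.e.d.**
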